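# Convex mixed-integer nonlinear programs have linear master problems of square-root size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer approximation rewrites a convex mixed-integer nonlinear program with $N$ discrete assignments as a mixed-integer linear master problem with at least $N$ cuts. We ask how small the master problem can be made with auxiliary continuous variables, assuming only convexity. For one discrete variable we construct an exact master problem with $O(\sqrt N)$ inequalities, which is optimal. The construction shows that every convex $N$-gon has extension complexity $O(\sqrt N)$. This improves the previous bound $O(N^{2/3})$ and matches the known lower bound. For any fixed number of integer variables in a box, we construct an $\varepsilon$-accurate master problem whose size is $\sqrt N$ up to logarithmic factors, and the exponent is again optimal. We also show that the extension complexity of a lattice polytope is at most the square root of Andrews' vertex bound, up to a logarithmic factor.

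## 1 Introduction

Models in engineering and planning often link continuous and discrete decisions through nonlinear relations, and so become mixed-integer nonlinear programs (MINLPs). Let $f,g_1,\dots,g_m:\mathbb R^n\times\mathbb R^p\to\mathbb R$ be convex and possibly non-differentiable. Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $Y\subset\mathbb R^p$ have $N$ elements. We consider

$$
{\rm (P)}\qquad \min\{f(x,y):\ g_i(x,y)\le0\ (i=1,\dots,m),\ x\in X,\ y\in Y\}.
$$

The outer approximation method of Duran and Grossmann [8] and Fletcher and Leyffer [11] rests on a reformulation of (P) as a mixed-integer linear program (MILP), called the master problem. Wei and Ali [20] proved that the reformulation remains valid without differentiability when the subgradients come from the KKT conditions; see also [21]. Their master problem contains cuts for every $y\in Y$. For separable or conic data, auxiliary continuous variables can give far smaller linear models [4, 12, 15]. This raises the question studied here: *how small can the master problem be when nothing but convexity is known?*

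Even for $p=1$, the question leads to an open problem: how many inequalities are needed to describe a convex $N$-gon as the projection of a polyhedron? Fiorini, Rothvoß and Tiwary [10] showed that generic $N$-gons need $\sqrt{2N}$. The best upper bound known to us is Shitov's $147N^{2/3}$ [19]. Kwan, Sauermann and Zhao [14] reached the square root for polygons inscribed in a circle and for random polytopes, and raised the possibility that it holds in general. Recently Black, Hertrich, Kober and Loho [5] reached it for all polygons in a more permissive model, which allows a Minkowski difference of two linear programs.

We prove the bound $O(\sqrt N)$ for all polygons, and hence for all problems (P) with $p=1$ (Theorem 3.2). For every fixed $p$, we prove square-root bounds up to logarithms for lattice polytopes and for master problems over integer boxes (Theorems 3.4 and 3.5). All these exponents are optimal (Theorem 3.6).

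Section 2 collects the tools. Section 3 describes the constructions and states the main theorems. Section 4 concludes, and Section 5 is an appendix with the proofs of the theorems.

## 2 Preliminaries

The *size* of a system of linear inequalities and equations is its number of inequalities. The *extension complexity* $\operatorname{xc}(P)$ of a polyhedron $P$ is the least size of a system whose solution set projects onto $P$. A *lattice polytope* is a polytope with integer vertices. A *cap* of a convex body is its intersection with a closed halfspace. The symbols $C_d$ and $c_d$ denote positive constants that depend only on $d$ and may change from line to line.

We use the following classical facts.

**Proposition 2.1.**

(a) (Balas [2]) Polytopes $P_1,\dots,P_k$ satisfy $\operatorname{xc}(\operatorname{conv}\bigcup_iP_i)\le\sum_i(\operatorname{xc}(P_i)+1)$.

(b) (Erdős and Szekeres [9]) Every real sequence of length $k^2+1$ has a monotone subsequence of length $k+1$.

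(c) (Andrews [1]) For $d\ge2$, a $d$-dimensional lattice polytope of volume $V$ in $\mathbb R^d$ has at most $C_dV^{(d-1)/(d+1)}$ vertices.

(d) (Bárány and Larman [3]) In a convex body of volume $V$ in $\mathbb R^d$, the union of all caps of volume at most $\tau\le V$ has volume at most $C_dV(\tau/V)^{2/(d+1)}$.

(e) (Blichfeldt [6]) If the integer points of a convex body of volume $V$ affinely span $\mathbb R^d$, there are at most $d!\,V+d$ of them.

(f) (Minkowski and Radon) If an affine function is nonnegative on a convex body in $\mathbb R^d$, its maximum there is at most $d+1$ times its value at the centroid.

An *edge function* of a convex polygon is a nonzero affine function that is nonnegative on the polygon and vanishes on an edge. We regard it as located at the midpoint of that edge.

**Proposition 2.2.** Let $q,q'$ be edge functions of distinct edges, and let $u,u'$ be distinct vertices. If $q,q',u,u'$ occur in this cyclic order, in either direction, then $q(u')\,q'(u)\le q(u)\,q'(u')$.

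**Proof.** Let $o,o'$ be the locations of $q,q'$, and put $F=q'(u)\,q-q(u)\,q'$. Then $F(u)=0$, $F(o)\le0$ and $F(o')\ge0$. The segments $[o,u]$ and $[o',u']$ meet, and $F\le0$ at any common point. That point is not $o'$, because $q'$ is positive on $[o,u)$ and $u\ne o'$. Since $F$ is affine on $[o',u']$, we get $F(u')\le0$. $\Box$

The next proposition is a hashing argument of the kind used for set membership in [7].

**Proposition 2.3.** Let $Z$ be a finite set, let $M,T$ be positive integers, and let $I_1,\dots,I_G\subset Z$ have at most $M$ elements each. Put $j=\lfloor\log_2(G|Z|)\rfloor+1$ and $r=6(T+1)^2jM$. There are vectors $\lambda^u\in\mathbb R^r_+$ $(u\in Z)$ and linear forms $\Lambda_{i,z}$ $(z\in I_i)$ with nonnegative coefficients such that:

(i) for $u,z\in I_i$, the value $\Lambda_{i,z}(\lambda^u)$ is $1$ if $u=z$ and $0$ otherwise;

(ii) for $u\notin I_i$, we have $\sum_{z\in I_i}\Lambda_{i,z}(\lambda^u)\le1/T$.

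**Proof.** Take $(T+1)j$ independent uniformly random maps $\psi_t:Z\to\{1,\dots,6(T+1)M\}$. Call $t$ *bad* for $(i,u)$ if $\psi_t(u)\in\psi_t(I_i\setminus\{u\})$. A given pair $(i,u)$ has at least $j$ bad indices with probability at most

$$\binom{(T+1)j}{j}\big(6(T+1)\big)^{-j}\le(e/6)^j<\frac1{G|Z|}.$$

So we can fix the maps in such a way that every pair has fewer than $j$ bad indices.

Let $\lambda^u_{t,b}$ be $1$ if $\psi_t(u)=b$ and $0$ otherwise. Let $\Lambda_{i,z}(\lambda)$ be the average of $\lambda_{t,\psi_t(z)}$ over the indices $t$ that are not bad for $(i,z)$. There are more than $Tj$ such indices, and (i) is immediate. In (ii), only indices that are bad for $(i,u)$ contribute. Each contributes to at most one $z$, and by at most $1/(Tj)$. $\Box$

## 3 Main Results

For $y\in\mathbb R^p$, let $v(y)$ be the optimal value of (P) with $y$ fixed, with $v(y)=+\infty$ if that subproblem is infeasible. The function $v$ is convex. Put $\Sigma=\{y\in Y:v(y)<\infty\}$. A *master problem* is a program

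$$\min\{\theta:\ (y,\theta,w)\in Q,\ y\in Y\},$$

where $Q$ is a polyhedron and $w$ is a vector of continuous variables. Its size is that of the system defining $Q$. Let

$$\varphi(y)=\inf\{\theta:(y,\theta,w)\in Q\text{ for some }w\}.$$

The master problem is *$\varepsilon$-accurate* if $v-\varepsilon\le\varphi\le v$ on $\Sigma$ and $\varphi=+\infty$ on $Y\setminus\Sigma$. It is *exact* if this holds with $\varepsilon=0$.

Theorems 3.1 and 3.3 of [20] give this pointwise exactness for the KKT cuts, under a Slater condition. An exact master problem stays equivalent to (P) when costs or constraints on $y$ are added to both, and an optimal $x$ is recovered from one subproblem. Preserving only the optimal value would be too weak a requirement, since the single inequality $\theta\ge\min_Yv$ does that. We need no constraint qualification.

### 3.1 An overview of the method

Let $P$ be a polytope with vertex set $Z$, and divide its inequalities $s\ge0$ into $G$ groups. Suppose that each $s$ in group $i$ is a nonnegative combination of a small set $Q_i$ of affine functions. The members of $Q_i$ may be negative on a set $I_i\subset Z$ of about $M$ vertices. Consider the system in $(\zeta,\lambda)$

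$$
\lambda\ge0,\qquad q(\zeta)\ge\sum_{z\in I_i}\Lambda_{i,z}(\lambda)\,q(z)\quad(q\in Q_i,\ i=1,\dots,G),\tag{3.1}
$$

where the $\Lambda_{i,z}$ are linear forms with nonnegative coefficients. For every $s$ in group $i$, it implies

$$s(\zeta)\ge\sum_{z\in I_i}\Lambda_{i,z}(\lambda)\,s(z)\ge0.\tag{3.2}$$

If all groups share about $M$ multipliers, the size is about $G+M$ rather than $GM$. The difficulty is to keep the vertices feasible, because a multiplier used by one group disturbs the others.

Grouping, sharing and rescaling of this kind go back to Shitov [19] and to Kwan, Sauermann and Zhao [14]. The idea of treating a large subset of the vertices and then recursing is from [19]. What is new here is the control of the disturbance for arbitrary convex data.

### 3.2 The algorithm for one discrete variable

A *chain* is a set $Z$ of points $z_t=(y_t,\theta_t)$, $t=0,\dots,N$, such that $y_0<\dots<y_N$ and the slopes $\sigma_t$ of the edges $[z_{t-1},z_t]$ strictly increase. Let $e_t(\zeta)$ be the signed vertical height of $\zeta\in\mathbb R^2$ above the line of the $t$-th edge.

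Put $K=4^8+1$ and assume $N\ge25K^2$. Let $M=\lceil\sqrt N\rceil$ and $G=\lfloor(N-1)/M\rfloor$. For $i=1,\dots,G$, *block* $i$ consists of the vertices $z_{i,k}=z_{(i-1)M+k}$, $k=1,\dots,M$. We attach to it:

- the entering edge function $a_i=e_{(i-1)M+1}$ and the leaving edge function $b_i=e_{iM+1}$;
- the signed height $c_i$ above the line through $z_{i,1}$ and $z_{i,M}$;
- the *width* $\eta_i=y_{iM}-y_{(i-1)M+1}$ and the *turn* $\mu_i=\sigma_{iM+1}-\sigma_{(i-1)M+1}$.

**Selection rule.** Form $\lfloor G/K\rfloor$ disjoint *windows*, each of $K$ consecutive blocks. By three applications of Proposition 2.1(b), each window contains five blocks

$$i^{--}<i^-<i<i^+<i^{++}$$

along which $\eta$, $\mu$ and the product $\eta\mu$ are all monotone. Call $i$ the *centre* of the window, and record a direction of monotonicity for each of the three sequences. Let $J$ be the set of centres with the most frequent of the eight possible records. Then

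$$M|J|\ge\frac M8\Big\lfloor\frac{N-1}{MK}\Big\rfloor\ge\frac N{16K}.\tag{3.3}$$

The following theorem is the key step.

**Theorem 3.1.** For each $i\in J$, let $u_i$ be any vertex of block $i$. There are weights $\omega_i>0$ such that

$$\omega_i\,q(u_i)\le\omega_j\,q(u_j)\qquad\text{for all } i,j\in J\text{ and all }q\in\{a_i,b_i,c_i\}.$$

**Example 3.1.** Equal weights can fail however far apart the blocks are. Let $z_t=(t,2^t)$, and let block $i$ start at $z_t$. Then $a_i(z_{i,M})=2^{t-1}(2^M-M-1)$, whereas $a_i\le2^{t-1}N$ at every earlier vertex.

For each $k$, apply Theorem 3.1 to the vertices $u_i=z_{i,k}$ and call the weights $\omega_{i,k}$. Put $\omega_{i,k}=0$ for $i\notin J$. System (3.1) then becomes

$$
\lambda\in\mathbb R_+^M,\qquad q(\zeta)\ge\sum_{k=1}^M\lambda_k\,\omega_{i,k}\,q(z_{i,k})\quad\big(q\in\{a_i,b_i,c_i\},\ i=1,\dots,G\big).\tag{3.4}
$$

**Algorithm 1** (a small description of $\operatorname{conv}Z$ for a chain $Z$).

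1. If $Z$ has fewer than $25K^2$ edges, store $\operatorname{conv}Z$ and go to step 5.
2. Form the blocks, select $J$ and compute the weights.
3. Store the polygon defined by (3.4), the inequalities $e_t\ge0$ for $t>GM+1$, and the requirement that $\zeta$ lie on or below the line through $z_0$ and $z_N$.
4. Delete from $Z$ the vertices of the blocks in $J$, and return to step 1.
5. Output the convex hull of the stored sets, described as in Proposition 2.1(a).

**Theorem 3.2.** For a chain with $N$ edges, Algorithm 1 returns a description of $\operatorname{conv}Z$ of size $O(\sqrt N)$. Consequently, there is an absolute constant $C$ such that:

(a) every convex $N$-gon has extension complexity at most $C\sqrt N$;

(b) every problem (P) with $p=1$ has an exact master problem of size at most $C\sqrt N$, whose continuous relaxation projects onto $\operatorname{conv}\{(y,v(y)):y\in\Sigma\}$.

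**Remark 3.1.** Together with [10], part (a) shows that the largest extension complexity of an $N$-gon is $\Theta(\sqrt N)$. By [14, Lemma 2.4], the largest nonnegative rank of a nonnegative matrix of rank three with $N$ columns is also $\Theta(\sqrt N)$.

### 3.3 Several integer variables

In higher dimensions we group facets by their caps, in the spirit of the cap coverings of [3], and share multipliers by hashing.

Let $P\subset\mathbb R^d$, $d\ge2$, be a $d$-dimensional polytope with vertex set $Z$, and put $L=2d+3$. Let $\mathcal S$ be a set of nonzero affine functions that are nonnegative on $P$ and vanish on distinct facets. For $s\in\mathcal S$, write

$$P_s(h)=\{\zeta\in P:s(\zeta)\le h\}.$$

The *core* of $s$ is the cap $P_s(1)$ contracted by the factor $1/2$ about its centroid.

**Theorem 3.3.** Suppose that at most $G$ of the cores can be pairwise disjoint. Suppose also that, for every $s\in\mathcal S$, the set $Z\cap P_s(4L)$ either has at most $M$ elements or lies in $\{s=0\}$. Then there is a polyhedron $P'$ such that

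$$P\subset P'\subset\{\zeta:s(\zeta)\ge0\text{ for all }s\in\mathcal S\},\qquad \operatorname{xc}(P')\le C_d\,(G+M\log|Z|).$$

We are free to scale each $s$ before applying this theorem. Two different scalings give the next two results.

**Theorem 3.4.** For $d\ge2$, every $d$-dimensional lattice polytope $P\subset\mathbb R^d$ of volume $V$ satisfies

$$\operatorname{xc}(P)\le C_d\sqrt{V^{(d-1)/(d+1)}\log(V+2)}.$$

**Theorem 3.5.** Let $Y$ consist of the $N\ge2$ integer points of a box in $\mathbb R^p$. Suppose that $\Sigma\ne\emptyset$, and put $\Omega=\max_\Sigma v-\min_\Sigma v$. For every $\varepsilon>0$, problem (P) has an $\varepsilon$-accurate master problem of size at most

$$C_p\sqrt{N\,\log N\,\log\big(N(1+\Omega/\varepsilon)\big)}.$$

This master problem is exact if the values of $v$ on $\Sigma$ differ by integer multiples of $\varepsilon$.

### 3.4 Optimality of the bounds

The lower bounds adapt the parameter count of [10] and the rounding argument of Rothvoß [18].

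**Theorem 3.6.**

(a) For every $Y\subset\mathbb R$ with $N\ge3$ elements, there is a problem (P) for which the size $r$ of any exact master problem satisfies $r(r+3)\ge N$.

(b) Let $Y=\{0,\dots,R\}^p$ with $R\ge2$. There is a problem (P), with $v$ integer-valued on $Y$ and $\Omega\le pR^2+1$, for which every $\frac12$-accurate master problem has size at least $c_p\sqrt{N/\log N}$.

(c) For every $d\ge2$, there are lattice polytopes in $\mathbb R^d$ of arbitrarily large volume $V$ with extension complexity at least $c_d\sqrt{V^{(d-1)/(d+1)}/\log V}$.

**Remark 3.2.** Square-root formulations of subsets of $\{0,1\}^p$ are known [13], but they need not describe the convex hull. Applying them here would also require about $\log_2N$ new binary variables. Our master problems have no discrete variables other than $y$.

## 4 Conclusions

For a fixed number of integer variables in a box, convexity alone reduces the master problem of outer approximation from $N$ inequalities to about $\sqrt N$, and no smaller exponent is possible. For one discrete variable the result is exact and sharp up to a constant, and it determines the order of the extension complexity of polygons.

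These results concern the size of the reformulation. Like the full master problem of [20], our constructions use the subproblems for all $y\in Y$, and their constants are large. For $p\ge2$, we do not know whether the dependence on $\varepsilon$ in Theorem 3.5 can be removed. With arbitrary real values, Theorem 3.2 applied along the longest side of the box, together with Proposition 2.1(a), gives an exact master problem of size $O(N^{1-1/(2p)})$.

## 5 Appendix: proofs of Theorems 3.1–3.6

### Proof of Theorem 3.1

*Step 1: three estimates.* The height of a vertex above an edge line is

$$e_t(z_k)=\sum_l|\sigma_l-\sigma_t|\,(y_l-y_{l-1}),\tag{5.1}$$

where the sum runs over $t<l\le k$ if $k\ge t$, and over $k<l<t$ otherwise. Let $\xi_i\in[0,\eta_i]$ be the horizontal distance from the first vertex of block $i$ to $u_i$. Put $A_{ij}=a_i(u_j)$. Then

$$A_{ii}\le\mu_i\xi_i\le\mu_i\eta_i,\tag{5.2}$$

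$$A_{ij}\ge\max\{A_{ii},\,A_{jj},\,\mu_i\xi_j\}\qquad\text{if }i<j,\tag{5.3}$$

$$A_{ij}\ge\eta_k\mu_l\qquad\text{for all blocks }k,l\text{ with }j<k<l<i.\tag{5.4}$$

For (5.2), each slope difference in the sum (5.1) is at most $\mu_i$.

For (5.3), the sum for $A_{ij}$ contains all the terms of the sum for $A_{ii}$. It also contains the edges from the first vertex of block $j$ to $u_j$. Their slope differences are at least those occurring in $A_{jj}$, and at least $\mu_i$.

For (5.4), keep only the edges that join vertices of block $k$. Their widths add up to $\eta_k$, and their slopes are smaller than that of $a_i$ by at least $\mu_l$.

*Step 2: entering edges.* We claim that, for every $J'\subset J$ and every permutation $\pi$ of $J'$,

$$\prod_{i\in J'}a_i(u_i)\le\prod_{i\in J'}a_i(u_{\pi(i)}).\tag{5.5}$$

All centres in $J$ have the same record, so one of the three cases below holds for all of them. Indeed, if $\eta$ and $\mu$ move in the same direction, so does $\eta\mu$, and we are in Case 1 or 2. If $\eta$ is nonincreasing and $\mu$ is nondecreasing, the direction of $\eta\mu$ again gives Case 1 or 2. The remaining possibility is Case 3. We use throughout that the windows are disjoint.

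*Case 1: $\eta$ and $\eta\mu$ are nonincreasing.* For $j<i$, (5.4) and (5.2) give

$$A_{ij}\ge\eta_{i^{--}}\mu_{i^-}\ge\eta_{i^-}\mu_{i^-}\ge\eta_i\mu_i\ge A_{ii}.$$

With (5.3), this shows $A_{ij}\ge A_{ii}$ for all $i,j\in J$.

*Case 2: $\mu$ and $\eta\mu$ are nondecreasing.* For $j<i$,

$$A_{ij}\ge\eta_{j^+}\mu_{j^{++}}\ge\eta_{j^+}\mu_{j^+}\ge\eta_j\mu_j\ge A_{jj}.$$

With (5.3), this shows $A_{ij}\ge A_{jj}$ for all $i,j\in J$.

*Case 3: $\eta$ is nondecreasing and $\mu$ is nonincreasing.* For $j<i$,

$$A_{ij}\ge\eta_{j^+}\mu_{i^-}\ge\eta_j\mu_i\ge\mu_i\xi_j.$$

With (5.3), this shows $A_{ij}\ge\mu_i\xi_j$ for all $i\ne j$, while $A_{ii}\le\mu_i\xi_i$.

In each case, multiplying over the indices moved by $\pi$ gives (5.5).

The reflection $y\mapsto-y$ exchanges entering and leaving edges, preserves widths and turns, and reverses all recorded directions. The centres in $J$ therefore still share a record, and (5.5) also holds with $b_i$ in place of $a_i$.

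*Step 3: mixing the two kinds of edges.* Let $J'\subset J$, and choose any $q_i\in\{a_i,b_i\}$ for each $i\in J'$. We claim that every permutation $\pi$ of $J'$ satisfies

$$\prod_{i\in J'}q_i(u_i)\le\prod_{i\in J'}q_i(u_{\pi(i)}).\tag{5.6}$$

We use uncrossing, as in transportation problems with concave costs [16]. Place the $2|J'|$ objects $q_i,u_i$ on a circle, in the order in which they occur along the chain. Represent $\pi$ by the chords joining $q_i$ to $u_{\pi(i)}$. Among the permutations that minimize the right side of (5.6), take one of least total chord length.

Its chords do not cross. Otherwise we could exchange the partners of two crossing chords. This shortens the total length and, by Proposition 2.2, does not increase the product.

Number the objects $1,\dots,2|J'|$ along the chain. In a non-crossing perfect matching, each chord has an even number of objects on either side, so it joins an odd position to an even one. The two objects of each block are consecutive. If $q_i=a_i$, then $q_i$ has an odd position and $u_i$ an even one. If $q_i=b_i$, the parities are reversed. Hence $\pi$ preserves each of the sets $\{i:q_i=a_i\}$ and $\{i:q_i=b_i\}$. Step 2, applied to both sets, proves (5.6) for this minimizer and therefore for all permutations.

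*Step 4: the weights.* This is the usual passage from cyclic monotonicity to a potential [17]. Distinct blocks $i,j\in J$ are not adjacent, so $a_i(u_j)>0$ and $b_i(u_j)>0$. Put

$$\kappa_{ij}=\max\Big\{\frac{a_i(u_i)}{a_i(u_j)},\ \frac{b_i(u_i)}{b_i(u_j)}\Big\}.$$

By (5.6), the product of the $\kappa_{ij}$ around any simple directed cycle in $J$ is at most $1$. Let $\omega_j$ be the largest product along a directed walk ending at $j$, where the empty walk has product $1$. Deleting cycles does not decrease the product, so this maximum exists. It satisfies $\omega_j\ge1$ and $\omega_j\ge\kappa_{ij}\omega_i$, which is the assertion for $q=a_i$ and $q=b_i$. For $q=c_i$ and $j\ne i$, convexity gives $c_i(u_i)\le0\le c_i(u_j)$. $\Box$

### Proof of Theorem 3.2

Consider one pass through steps 2–4, and let $P'$ be the set stored in step 3. Its description has at most $M+3G+(M-1)+1\le5M$ inequalities.

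*The set $P'$ lies in $\operatorname{conv}Z$.* The lines of $a_i,b_i,c_i$ bound a nondegenerate triangle, so these three functions form a basis of the affine functions. Let $e_t$ belong to an edge joining two vertices of block $i$, and write

$$e_t=\alpha a_i+\beta b_i+\gamma c_i.$$

Evaluation at $z_{i,M}$ and at $z_{i,1}$ gives $\alpha\ge0$ and $\beta\ge0$. Comparing the coefficients of $\theta$ gives $\alpha+\beta+\gamma=1$. At the midpoint of the edge we have $e_t=0$, $a_i>0$, $b_i>0$ and $c_i\le0$. So $\gamma<0$ would force $\alpha=\beta=0$, which is impossible.

Thus $e_t$ is a nonnegative combination of $a_i,b_i,c_i$. By (3.2), system (3.4) implies $e_t\ge0$ for all $t\le GM+1$. The remaining inequalities of $\operatorname{conv}Z$ are imposed in step 3.

*The set $P'$ contains $z_{j,k}$ for every $j\in J$ and every $k$.* Take $\zeta=z_{j,k}$ and $\lambda_k=1/\omega_{j,k}$, and set the other multipliers to zero. For $i\in J$, the inequalities (3.4) are those of Theorem 3.1. For $i\notin J$, they read $q(z_{j,k})\ge0$, which holds because $z_{j,k}$ is outside block $i$. The other inequalities in step 3 hold on all of $Z$.

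Every stored set therefore lies in the convex hull of the original chain, and every vertex lies in some stored set. So the output is correct. By (3.3), each pass multiplies the number of edges by at most $\rho=1-1/(16K)$. By Proposition 2.1(a), the total size is

$$O\Big(1+\sum_{l\ge0}\sqrt{\rho^lN}\Big)=O(\sqrt N).$$

For (a), rotate the polygon so that its vertices have distinct abscissas. They then split into a chain and the mirror image of a chain, and Proposition 2.1(a) applies.

For (b), the case $\Sigma=\emptyset$ is trivial. Otherwise the vertices of $\operatorname{conv}\{(y,v(y)):y\in\Sigma\}$ form a chain. By convexity of $v$, the lowest point of this set over $y\in\Sigma$ has height $v(y)$, and no point of $Y\setminus\Sigma$ lies in $\operatorname{conv}\Sigma$. Any description of this set is therefore an exact master problem. $\Box$

### Proof of Theorem 3.3

*Step 1: grouping.* Suppose that the cores of $s$ and $s'$ meet. At a common point we have $s'\le1$. This point is the midpoint of the centroid of $P_s(1)$ and a point of $P$, so $s'\le2$ at that centroid. Proposition 2.1(f) gives $s'\le2(d+1)$ on $P_s(1)$.

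Now let $\zeta\in P$ have $s(\zeta)=h>1$, and take $\zeta_0\in P$ with $s(\zeta_0)=0$. The point $\zeta_0+(\zeta-\zeta_0)/h$ lies in $P_s(1)$, so $s'(\zeta)\le2(d+1)h$. Thus $s'\le2(d+1)\max\{1,s\}$ on $P$. By symmetry,

$$(s+1)/L\le s'+1\le L(s+1)\quad\text{on }P.\tag{5.7}$$

Choose a maximal family $s_1,s_2,\dots$ with pairwise disjoint cores. It has at most $G$ members. Put each $s\in\mathcal S$ into the group of some $s_i$ whose core meets that of $s$. Let $I_i=Z\cap P_{s_i}(4L)$.

Suppose that $I_i\subset\{s_i=0\}$. By (5.7), the facet of any $s$ in this group has all its vertices in $I_i$, so $s=s_i$. We impose this single inequality directly. For all remaining groups, $|I_i|\le M$.

*Step 2: the sets $Q_i$.* Give the $(d+1)$-dimensional space of affine functions the norm

$$\|F\|_i=\max_P\frac{|F|}{s_i+1}.$$

Its ball of radius $L$ can be covered by $C_d$ parallelepipeds of diameter at most $1/(2L)$, for example by a grid in an Auerbach basis. By (5.7), this ball contains $s+1$ for every $s$ in group $i$. Keep the parallelepipeds that contain such a function, and let $Q_i$ consist of the functions $F-1$, where $F$ runs over their vertices.

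Then $|Q_i|\le C_d$, and group $i$ lies in $\operatorname{conv}Q_i$. By (5.7) and the bound on the diameters, every $q\in Q_i$ satisfies

$$\frac{s_i+1}{2L}-1\le q\le2L(s_i+1)\quad\text{on }P.$$

Hence $q\ge1$ on $Z\setminus I_i$, and $q\le T:=2L(4L+1)$ on $I_i$.

*Step 3: the system.* Apply Proposition 2.3 with this $T$. Let $P'$ be the projection of (3.1), intersected with the inequalities imposed in Step 1. By (3.2), every $s\in\mathcal S$ is nonnegative on $P'$.

Each $u\in Z$ is feasible with $\lambda=\lambda^u$. If $u\in I_i$, the inequalities of group $i$ hold with equality. If $u\notin I_i$, their right sides are at most $T\cdot(1/T)=1\le q(u)$. So $P\subset P'$.

Finally, there are at most $|Z|^d$ groups, because $P$ has at most that many facets. The number of multipliers is therefore at most $C_dM\log|Z|$. $\Box$

### Proof of Theorem 3.4

Put $\alpha=(d-1)/(d+1)$. By Proposition 2.1(c), $|Z|\le C_dV^\alpha$. Since $V\ge1/d!$, we may assume $V\ge3$. Let

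$$\tau=V^{1/2}(\log V)^{-1/(2\alpha)}<V.$$

Take one function $s$ for each facet, scaled so that $\operatorname{vol}P_s(1)=\tau$. Each core has volume $2^{-d}\tau$. By Proposition 2.1(d), at most $C_d(V/\tau)^\alpha$ cores are pairwise disjoint.

Contraction about a point of the facet shows that $\operatorname{vol}P_s(4L)\le(4L)^d\tau$. The set $Z\cap P_s(4L)$ contains the vertices of the facet. Unless it lies in $\{s=0\}$, it is therefore the vertex set of a $d$-dimensional lattice polytope inside $P_s(4L)$. By Proposition 2.1(c), it then has at most $C_d\tau^\alpha$ elements.

Theorem 3.3 now applies, with $P'=P$, and gives

$$\operatorname{xc}(P)\le C_d\big((V/\tau)^\alpha+\tau^\alpha\log V\big)\le C_d\sqrt{V^\alpha\log V}.\qquad\Box$$

### Proof of Theorem 3.5

*Step 1: the feasible assignments.* Let $B=\operatorname{conv}\Sigma$ and $k=\dim B$. By convexity of $v$, we have $B\cap\mathbb Z^p=\Sigma$. The case $k=0$ is trivial. Otherwise we impose the equations of $\operatorname{aff}B$ and identify $\mathbb Z^p\cap\operatorname{aff}B$ with $\mathbb Z^k$.

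In these coordinates $\operatorname{vol}B\le N$. Indeed, some projection onto $k$ of the original coordinates is injective on $\operatorname{aff}B$. It maps the lattice into $\mathbb Z^k$, so it does not decrease volume, and it maps $B$ into a box of volume at most $N$. Theorem 3.4 gives $\operatorname{xc}(B)\le C_p\sqrt{N\log N}$ for $k\ge2$, and this bound is trivial for $k=1$.

*Step 2: rounding the values.* Let $v_0=\min_\Sigma v$ and $E=\lfloor\Omega/\varepsilon\rfloor+1$. Let $\phi:B\to[0,E]$ be the lower convex envelope of the points

$$\big(y,\lfloor(v(y)-v_0)/\varepsilon\rfloor\big),\qquad y\in\Sigma.$$

Convexity of $v$ gives $v-\varepsilon\le v_0+\varepsilon\phi\le v$ on $\Sigma$, with equality on the right if no value was rounded. So it suffices to describe a polyhedron over $B$ whose lower boundary is the graph of $\phi$.

Put $\tau=\sqrt{N\log(NE)/\log N}\ge1$. If $\operatorname{vol}B\le\tau$, then $|\Sigma|\le C_p\tau$ by Proposition 2.1(e), and the description by convex combinations is small enough. Assume from now on that $\operatorname{vol}B>\tau$.

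*Step 3: scaling the facets.* Put $d=k+1$, $L=2d+3$ and

$$h_0=\frac1{8L\,k!\,N},\qquad h_1=2(k+1)!\,NE.$$

Let $P=\{(y,\theta):y\in B,\ \phi(y)\le\theta\le E+4Lh_1+1\}$. This is a lattice polytope with at most $2N$ vertices.

Let $\theta\ge\ell(y)$ define a lower facet of $P$. The affine function $\ell$ interpolates integers in $[0,E]$ at the vertices of a lattice simplex in $B$. That simplex has volume $\Delta/k!$ for some integer $\Delta$ with $1\le\Delta\le k!\,N$. By Cramer's rule, $\ell(\mathbb Z^k)\subset\Delta^{-1}\mathbb Z$, and the barycentric coordinates of points of $B$ have absolute value at most $k!\,N$. Hence $0\le\phi-\ell\le h_1$ on $B$.

Define

$$B_\ell(h)=\{y\in B:\phi(y)-\ell(y)\le h\}.$$

Contraction about a zero of $\phi-\ell$ gives $\operatorname{vol}B_\ell(th)\le t^k\operatorname{vol}B_\ell(h)$ for $t\ge1$. In particular, this volume is continuous in $h>0$. Let $h_\ell\in[h_0,h_1]$ be the least $h\ge h_0$ with $\operatorname{vol}B_\ell(h)\ge\tau$. Let $\mathcal S$ consist of the functions $s=(\theta-\ell(y))/h_\ell$, one for each lower facet.

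*Step 4: vertices in a cap.* If $h_\ell=h_0$, every vertex in $P_s(4L)$ satisfies $0\le\theta-\ell(y)\le4Lh_0<1/\Delta$, so it lies on the facet.

If $h_\ell>h_0$, then $\operatorname{vol}B_\ell(h_\ell)=\tau$. The cap $P_s(4L)$ misses the top facet of $P$, so the vertices in it project to distinct integer points of $B_\ell(4Lh_\ell)$. That set has volume at most $(4L)^k\tau$, and its integer points affinely span $\mathbb R^k$. By Proposition 2.1(e), the cap contains at most $C_p\tau$ vertices.

*Step 5: disjoint cores.* The cap $P_s(1)$ contains a pyramid with apex on the facet and base $\{(y,\ell(y)+h_\ell):y\in B_\ell(h_\ell)\}$. The core of $s$ therefore has volume at least $2^{-d}\tau h_\ell/d$.

The cores with $h\le h_\ell<2h$ all lie in the layer $\{(y,\theta):y\in B,\ \phi(y)\le\theta\le\phi(y)+2h\}$, which has volume at most $2hN$. So at most $C_pN/\tau$ of them are pairwise disjoint. At most $C_p\log(NE)$ such ranges cover $[h_0,h_1]$.

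Theorem 3.3 now gives a polyhedron $P'$ with

$$\operatorname{xc}(P')\le C_p\Big(\frac N\tau\log(NE)+\tau\log N\Big)\le C_p\sqrt{N\log N\log(NE)}.$$

Adding the constraint $y\in B$ from Step 1 gives the required master problem. $\Box$

### Proof of Theorem 3.6

**(a)** The strictly convex functions on $Y$ form a nonempty open subset of $\mathbb R^N$. Each is the value function of a problem (P): take $f$ to be its piecewise linear extension, independent of $x$.

Consider an exact master problem of size $r$ for such a function. Its projection to the $(y,\theta)$-plane is two-dimensional, so all equations can be eliminated together with auxiliary variables. The columns belonging to $w$ span a space of dimension at most $r$, so we may assume $w\in\mathbb R^r$. The system then has $r(r+3)$ coefficients.

Where it is finite, the vector $(\varphi(y))_{y\in Y}$ is a semialgebraic function of these coefficients. The vectors obtained from sizes with $r(r+3)<N$ thus form a set of dimension less than $N$, which cannot contain an open set.

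**(b)** For $\chi\in\{0,1\}^Y$, define the convex function

$$v_\chi(y)=\max_{z\in Y}\big(2\langle z,y\rangle-\|z\|^2+\chi(z)\big).$$

On $Y$ it equals $\|y\|^2+\chi(y)$. Suppose that every $v_\chi$ has a $\frac12$-accurate master problem of size $r\le N$. Put $Y^\circ=\{1,\dots,R-1\}^p$. We show that the restriction of $\chi$ to $Y^\circ$ has a short encoding.

Fix $\chi$ and its master problem. The polyhedral convex function $\varphi$ is finite on $[0,R]^p$. At each $y\in Y^\circ$ choose a subgradient $\gamma_y$. Comparison with the neighbouring integer points bounds its coordinates by $pR^2+2$ in absolute value. The affine function

$$s_y(z,\theta)=\theta-\varphi(y)-\langle\gamma_y,z-y\rangle$$

is nonnegative on the projection of $Q$. By Farkas' lemma, it is a nonnegative combination of the $r$ slacks and the constant $1$ on $Q$. Hence there are vectors $a_z,b_y\in\mathbb R_+^{r+1}$ with

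$$s_y(z,\varphi(z))=\langle a_z,b_y\rangle\qquad(y,z\in Y^\circ).$$

Choose an integer $\Gamma$ with $pR^2+2\le\Gamma\le C_pR^3$ that bounds these values and the absolute values of all coefficients of the $s_y$. After rescaling each coordinate, we may assume $a_z\in[0,1]^{r+1}$ and $b_y\in[0,\Gamma]^{r+1}$.

Put $D=p+r+3$ and $\delta=1/(8D^2\Gamma)$. Let $\rho_y\in[-\Gamma,\Gamma]^D$ be the coefficient vector of the form

$$(1,z,\theta,a)\mapsto s_y(z,\theta)-\langle a,b_y\rangle.$$

Among the $\rho_y$, choose a basis of their span of maximal volume. By Cramer's rule, every $\rho_y$ is a combination of this basis with coefficients in $[-1,1]$. Round the entries of the basis vectors to the nearest multiples of $\delta$.

For $z\in Y^\circ$, we claim that $\chi(z)=0$ if and only if there are $\theta\in[\|z\|^2-\frac12,\|z\|^2]$ and $a\in[0,1]^{r+1}$ such that

$$|\langle\tilde\rho,(1,z,\theta,a)\rangle|\le D\delta\Gamma\quad\text{for every rounded basis vector }\tilde\rho.$$

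If $\chi(z)=0$, take $\theta=\varphi(z)$ and $a=a_z$. Conversely, such a pair $(\theta,a)$ satisfies

$$|\theta-\varphi(z)-\langle a,b_z\rangle|=|\langle\rho_z,(1,z,\theta,a)\rangle|\le2D^2\delta\Gamma=\tfrac14.$$

So $\varphi(z)\le\|z\|^2+\frac14$, which rules out $\chi(z)=1$.

The rounded basis therefore determines $\chi$ on $Y^\circ$. Counting the possible rounded bases, padded with zero vectors, gives

$$2^{(R-1)^p}\le(16D^2\Gamma^2+1)^{D^2}.$$

Hence $D^2\ge c_pN/\log N$. Since $r\ge1$, we have $D\le(p+4)r$, and (b) follows.

**(c)** Take $p=d-1$ and the function $v_\chi$ provided by (b). Let $P$ be the convex hull of the points $(y,v_\chi(y))$ and $(y,pR^2+2)$ for $y\in Y$. It is a lattice polytope of volume $V$ with $R^p\le V\le C_pR^{p+2}$. Thus $V^{(d-1)/(d+1)}\le C_pN$ and $\log N\le C_p\log V$. Every description of $P$ as a projection is an exact master problem for $v_\chi$, so the bound follows from (b). $\Box$
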